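\documentclass[11pt,letterpaper,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}

\begin{document}

\title{Upstream Mergers with Downstream Complements and Substitutes:\\ A Closed-Form Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{ide} shows that, under standard regularity conditions on demand, two strict gross complements (substitutes) are also complements (substitutes) in the profit of a monopoly retailer that sells nothing else, and that both implications can be reversed when it sells further products. His proof of the reversals relies on numerical optimisation and a continuity argument. I obtain both reversals, for every number of products $n\ge 3$, from one symmetric demand system that is solved by completing a square. A retailer carrying $k\ge1$ products earns exactly $k+\theta/k$, where the parameter $\theta$, with $0<|\theta|<1/3$, has the sign of the cross-price effects. The reversals follow from the convexity of $1/k$.
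\end{abstract}

\noindent Keywords: Upstream Mergers, Complements and Substitutes, Multiproduct Monopoly, Bargaining.

\noindent \textit{JEL} classifications: D42, L13, L40.

\section{Introduction}

Suppose that two suppliers of a monopoly retailer merge and start to bargain as one. Their fees rise if their products are substitutes in the retailer's profit, and fall if they are complements. It is tempting to decide which case applies by looking at consumer demand. The main theorem of \citet[Proposition 2]{ide} says that this works when the retailer sells only those two products, but can give the wrong answer, in either direction, when it sells more.

This paper gives a simpler proof of that theorem. To see the idea, hold retail prices fixed for a moment. Suppose that each product earns a margin of one and sells $1+\theta/k^2$ units when $k$ products are stocked. If $\theta>0$, a new product takes sales from the others, so the products are substitutes for consumers. If $\theta<0$, they are complements. The retailer earns
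\[
k\left(1+\frac{\theta}{k^2}\right)=k+\frac{\theta}{k}.
\]
On $k\ge1$ this is strictly convex if $\theta>0$ and strictly concave if $\theta<0$. Hence, as long as a third product stays on the shelf, substitutes for consumers are complements for the retailer, and vice versa.

The difficulty is that the retailer may reset all its prices when it loses a product. I deal with this by replacing $1/k$ in the sales of a product with that product's share of a simple demand index. In the resulting demand system the retailer is free to change its prices but never wants to. The calculation above is then exact.

\subsection{Related Literature}

The link between merger incentives and substitutability goes back to \citet{horn} and \citet{inderst}, and \citet{chipty} relate the bargaining effect of a buyer merger to the curvature of surplus. \citet{obrien} study many suppliers selling through one retailer. The theorem proved here contradicts their claim that gross substitutes are always substitutes for the retailer, as \citet{ide} points out. The theorem is Ide's, and so is its explanation by diminishing spillovers on third products, which has a precursor in \citet{vistnes} and \citet{dafny}.

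For two products, Ide gives a short revealed-preference argument. I keep it, adding only the case of a nonpositive margin. My contribution concerns the reversals. Ide proves them with a three-product example involving a square root. He sets some cross-price effects to zero, solves four first-order conditions numerically, selects the optimal root where there are several, and restores strict cross-price effects by continuity. (His Appendix B has a second example, for gross substitutes only, which also uses a limiting parameter.) Here a single inequality replaces these steps. It gives the global maximum and its uniqueness for both signs, every $n$, and every portfolio, with no first-order conditions, numerical values, or perturbation.

Two familiar devices enter the construction. One is demand that depends on the own price and a single aggregate of all prices \citep[e.g.,][]{nocke,fally}. The other is the separation of a multiproduct problem into scale and proportions \citep[e.g.,][]{armstrong}. The proof uses no result from any of these papers.

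\section{The General Result}

\subsection{The Model} \label{sec:model}

\textit{Setup.---} The model is that of \citet[Section 3.1]{ide}. A monopoly retailer can buy $n\ge2$ products, each from a different supplier, at unit costs $c_i\ge0$. The demands $\bD(\bp)=(D_1(\bp),\dots,D_n(\bp))$ are continuously differentiable. Each $D_i$ slopes down in $p_i$ where it is positive, and vanishes once $p_i$ reaches a finite choke price $\bar p_i$, whatever the other prices. For prices up to the choke prices, $\bD$ has an inverse $\bP(\bq)$.

The products are \textit{strict gross substitutes} if $\partial D_i/\partial p_j\ge0$ for all $i\ne j$, with strict inequality wherever both $i$ and $j$ have positive demand. They are \textit{strict gross complements} if the reverse inequalities hold.

\vspace{3mm}

\noindent\textit{Payoffs.---} A portfolio is a vector $\bx\in\{0,1\}^n$, with $x_i=1$ if product $i$ is stocked. Before fixed fees, the retailer earns
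\[
\Pi^*(\bx)=\max_{\bq\ge\zero}\Big\{\sum_i\big(P_i(\bq)-c_i\big)q_i \;:\; q_i=0 \text{ whenever } x_i=0\Big\}.
\]
For every portfolio, the maximiser is assumed to be unique and interior, meaning that every stocked product is sold. As in Ide's proof, I let the retailer choose prices instead of quantities, and treat a product that is not stocked as priced out of the market. When $n=2$, I write $D_i(p_i,\infty)$ for the demand for $i$ when the other product is not stocked.

\vspace{3mm}

\noindent\textit{The Effect of the Merger.---} Let $\one$ indicate that products $3,\dots,n$ are all stocked, and put
\[
\Delta=\Pi^*(1,1,\one)-\Pi^*(1,0,\one)-\Pi^*(0,1,\one)+\Pi^*(0,0,\one).
\]
Products 1 and 2 are \textit{strict complements for the retailer} if $\Delta>0$, and \textit{strict substitutes for the retailer} if $\Delta<0$. Under Nash-in-Nash bargaining over two-part tariffs, with retailer weight $\beta\in(0,1)$, each upstream firm receives a fraction $1-\beta$ of its incremental contribution to $\Pi^*$. A merger of suppliers 1 and 2 thus changes their combined fee by $-(1-\beta)\Delta$.

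\subsection{Main Result}

\begin{prop}[Ide] \label{prop:main}
In the model of Section \ref{sec:model}:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $n=2$. Then $\Delta>0$ if the products are strict gross complements, and $\Delta<0$ if they are strict gross substitutes.
\item For every $n\ge3$, there are demands and costs such that all products are strict gross substitutes and $\Delta>0$. There are also demands and costs such that all products are strict gross complements and $\Delta<0$.
\end{enumerate}
\end{prop}

\begin{proof} The proof is given in Appendix \ref{app}. \end{proof}

The example behind part (ii) has zero costs. Its building block is the linear demand $2-p$, with the corner at the choke price rounded off to meet the differentiability assumption:
\[
d(p)=\begin{cases} 2-p & \text{if } p\le 1,\\ p(2-p)^2 & \text{if } 1\le p\le 2,\\ 0 & \text{if } p\ge2.\end{cases}
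\]
Write $y_i=d(p_i)$, $Y=\sum_j y_j$, and $s_i=y_i/Y$. Fix $\theta$ with $0<|\theta|<1/3$, and let
\begin{equation} \label{eq:demand}
D_i(\bp)=y_i\,(1+\theta s_i^2),
\end{equation}
with $\bD(\bp)=\zero$ if $Y=0$.

Raising $p_j$ raises the share $s_i$ of every other product that is sold. The products are therefore gross substitutes if $\theta>0$ and gross complements if $\theta<0$. Without the factor $1+\theta s_i^2$, the retailer would charge $1$ for each product. With it, the retailer might hope to gain by making the shares unequal, but Lemma \ref{lem:profit} shows that this costs more than it brings in. So all stocked products are priced at $1$, their shares are $1/k$, and profit is $k+\theta/k$, as in the Introduction.

\begin{rem}
The system \eqref{eq:demand} treats all products alike, so the reversal holds for every pair of products at once. As in Ide's example, the matrix of price effects is not symmetric in general. The model takes demands as primitives and does not require it to be.
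\end{rem}

\section{Conclusions}

In the demand system \eqref{eq:demand}, the slope of profit per product, $1+\theta/k^2$, tells whether the products are substitutes or complements for consumers. The curvature of total profit, $k+\theta/k$, tells what a merger does to negotiated fees. The slope of an average does not determine the curvature of the total, and this is enough to produce both of Ide's reversals.

\appendix

\begin{center}\Large\textsc{Appendix}\end{center}

\section{Proof of Proposition \ref{prop:main}} \label{app}

Lemma \ref{lem:two} is part (i), and follows Ide's argument. Lemmas \ref{lem:regular} and \ref{lem:profit} give part (ii).

\begin{lem} \label{lem:two}
If $n=2$, then $\Delta>0$ for strict gross complements and $\Delta<0$ for strict gross substitutes.
\end{lem}

\begin{proof}
Let $\pi_i$ be the maximal profit from stocking only product $i$, so that $\Delta=\Pi^*(1,1)-\pi_1-\pi_2$. Selling nothing is feasible but not optimal, so $\pi_i>0$. At any $\bp$ where both products are sold, raising the other product's price shows that $D_i(\bp)>D_i(p_i,\infty)$ for complements and $D_i(\bp)<D_i(p_i,\infty)$ for substitutes.

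For complements, let $\bp$ consist of the two stand-alone optimal prices. Both margins are positive, and both products are sold because $D_i(\bp)\ge D_i(p_i,\infty)>0$. Hence $(p_i-c_i)D_i(\bp)>\pi_i$ for each $i$. Summing gives $\Delta>0$.

For substitutes, let $\bp$ be optimal when both products are stocked, so that both are sold. If $p_i>c_i$, then $(p_i-c_i)D_i(\bp)<(p_i-c_i)D_i(p_i,\infty)\le\pi_i$. Otherwise $(p_i-c_i)D_i(\bp)\le0<\pi_i$. Summing gives $\Delta<0$.
\end{proof}

\begin{lem} \label{lem:regular}
The system \eqref{eq:demand} is continuously differentiable, downward-sloping, and invertible, with choke prices $\bar p_i=2$. All products are strict gross substitutes if $\theta>0$ and strict gross complements if $\theta<0$.
\end{lem}

\begin{proof}
The function $d$ is continuously differentiable with $d'<0$ on $p<2$, and $D_i>0$ exactly when $p_i<2$. For $Y>0$ and $j\neq i$, differentiating $D_i=y_i+\theta y_i^3/Y^2$ gives
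\[
\frac{\partial D_i}{\partial p_i}=\big[1+\theta s_i^2(3-2s_i)\big]d'(p_i),
\qquad
\frac{\partial D_i}{\partial p_j}=-2\theta s_i^3\,d'(p_j).
\]
Since $3|\theta|<1$, these have the required signs. Where $Y=0$, every $d'(p_j)$ is zero. So both expressions tend to zero there, and the derivative of $D_i$ is itself zero because $0\le D_i\le 2d(p_i)$.

To invert, write $D_i=Yf(s_i)$, where $f(s)=s+\theta s^3$ is strictly increasing on $[0,1]$. Given a nonzero $\bq\ge\zero$, the equation $\bD(\bp)=\bq$ requires $s_i=f^{-1}(q_i/Y)$ and hence $\sum_i f^{-1}(q_i/Y)=1$. As $Y$ rises from its least admissible value $\max_i q_i/f(1)$, this sum falls continuously and strictly from at least $1$ towards $0$. So exactly one $Y$ solves the equation, and it determines $p_i=d^{-1}(Ys_i)\le2$. Finally, $\bq=\zero$ corresponds to $\bp=(2,\dots,2)$.\footnote{As with linear demand, large quantities correspond to negative prices. Excluding negative prices changes nothing, since the optimal prices below are positive.}
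\end{proof}

\begin{lem} \label{lem:profit}
With demands \eqref{eq:demand} and zero costs, any portfolio $\bx$ of $k\ge1$ products has $\Pi^*(\bx)=k+\theta/k$. The unique optimum prices every stocked product at $1$, and it is interior.
\end{lem}

\begin{proof}
A product that is not stocked has $q_i=0$ and hence $y_i=0$, so let all sums run over the $k$ stocked products. If $Y=0$, profit is $0<k+\theta/k$. Otherwise put
\[
H=\sum_i s_i^2, \qquad E=\sum_i(y_i-1)^2 .
\]
The shares are nonnegative and sum to one, so $1/k\le H\le1$. Completing the square in $Y$,
\begin{equation} \label{eq:square}
E=HY^2-2Y+k\;\ge\;k-\frac1H=\frac kH\Big(H-\frac1k\Big)\;\ge\;H-\frac1k\;\ge\;0 .
\end{equation}
For $p\le2$ we have $d(p)\le2-p$, because $p(2-p)\le1$. Thus $p_iy_i\le(2-y_i)y_i=1-(y_i-1)^2$. Using first $1+\theta s_i^2\ge2/3$, and then $\theta(H-1/k)\le E/3$ from \eqref{eq:square},
\[
\sum_i p_iD_i(\bp)\;\le\;\sum_i(1+\theta s_i^2)\big[1-(y_i-1)^2\big]
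\;\le\;k+\theta H-\frac{2E}{3}
\;\le\;k+\frac\theta k-\frac E3 .
\]
Profit is therefore below $k+\theta/k$ unless $E=0$, that is, unless every stocked product has price $1$. At those prices each of them sells $1+\theta/k^2>0$ units, and profit equals $k+\theta/k$.
\end{proof}

By Lemmas \ref{lem:regular} and \ref{lem:profit}, the system \eqref{eq:demand} satisfies every assumption of Section \ref{sec:model}. For $n\ge3$, the four portfolios in $\Delta$ contain $n$, $n-1$, $n-1$, and $n-2\ge1$ products, so
\[
\Delta=\theta\Big(\frac1n-\frac{2}{n-1}+\frac{1}{n-2}\Big)=\frac{2\theta}{n(n-1)(n-2)} .
\]
With $\theta=1/4$, all products are strict gross substitutes and $\Delta>0$. With $\theta=-1/4$, all products are strict gross complements and $\Delta<0$. This proves part (ii). \hfill$\square$

\end{document}
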